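# Validity of Score-Based Standard Errors in Latent Variable Models with Ill-Conditioned Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In latent variable models, standard errors can be computed from first derivatives alone, by inverting the sum of the outer products of the individual scores. This matrix is often badly conditioned. For general nonlinear models, the usual justification of the resulting confidence intervals then requires all standard errors to be of smaller order than $n^{-1/4}$, where $n$ is the number of individuals. We prove that smaller order than $1/(\log n\,\log\log n)$ is enough, for all parameter values outside a set of vanishing Lebesgue measure. The result is a finite sample bound. It assumes only analyticity and an exponential moment for the complete data model, and it does not involve the condition number. The threshold is optimal up to the factor $\log\log n$, and it can be checked on the estimated standard errors. In the new range, the Wald ellipsoid can have coverage tending to zero at every parameter value. So can intervals based on the observed information at an approximate maximum of the likelihood.

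## 1 Introduction

The Fisher information matrix (FIM) is mainly estimated in order to attach standard errors to parameter estimates. In latent variable models one may use the observed FIM, computed by the formula of Louis [1], or the sum of the outer products of the scores [2]. Delattre and Kuhn [3] obtain the latter as a by-product of a stochastic approximation algorithm. Their simulations show accurate confidence intervals and no general advantage of either estimate. However, unobserved variables can remove most of the information on some combinations of parameters and little on others. Asymptotic theory for a fixed model does not describe this situation, and bounds that are uniform over models are needed. Let $\sigma$ be the standard error in the worst direction. An error of size $\sigma$ has second order effects of size $\sigma^2$, while the best direction may be known to within $n^{-1/2}$. A quadratic expansion of the log-likelihood therefore requires $\sigma\ll n^{-1/4}$ in general. This restriction appears in the theory of estimation with multiple rates of Antoine and Renault [4]. Andrews and Cheng [5] and Han and McCloskey [6] allow weaker identification when the source of the identification failure is known. Another approach replaces standard errors by the inversion of robust tests. It is followed by Ekvall and Bottai [7] for mixed models, and by Andrews and Mikusheva [8], who also show that the two estimates of the FIM can disagree under weak identification. Finally, Bates and Watts [9] and Transtrum, Machta and Sethna [10] observed in many examples that the curvature of a nonlinear model comes mostly from its parametrization. This suggests that some inferences survive the failure of the quadratic expansion.

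In this paper, we show that the ordinary score-based confidence interval for a scalar quantity remains valid as soon as
$$\sigma\,\log n\,\log\log n\to0,$$
except on a set of parameter values of vanishing measure. Thus the smallest eigenvalue of the information of the sample only has to exceed about $(\log n)^2$, instead of $\sqrt n$. No knowledge of the weak directions is needed. The exceptional set cannot be removed, and the conclusion can fail at every parameter value when $\sigma$ is of order $1/\log n$. The proof shows that, around most parameter values, the minors of each order of the matrix of scores are stable in relative terms. This is in the spirit of the inequalities of Cartan and of Macintyre and Fuchs [11] for polynomials. The stable minors provide curved coordinates in which the log-likelihood is quadratic and the quantity of interest is linear. The score-based interval does not depend on the coordinates, so these never have to be computed.

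Section 2 introduces the estimates and the assumptions. Section 3 proves the main results, Theorems 3.4 and 3.5. Section 4 compares the two estimates of the FIM and shows that the threshold is nearly optimal. A discussion follows, and the appendix contains two lemmas of potential theory.

## 2 Standard errors based on moment estimates of the Fisher information matrix

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent and not necessarily identically distributed. Only the $Y_i$ are observed. The parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. The pair $(Y_i,Z_i)$ has a positive density $f_i(y,z;\theta)$ with respect to a fixed measure $\nu_i(dy)\pi_i(y,dz)$, for instance its law at one parameter value. We put
$$g_i(y;\theta)=\int f_i(y,z;\theta)\,\pi_i(y,dz),\qquad \ell(\theta)=\sum_i\log g_i(Y_i;\theta),\qquad s_i(\theta)=\partial\log g_i(Y_i;\theta),$$
where $\partial$ is the gradient in the parameter. The FIM of the sample and its two estimates are
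$$I_n(\theta)=\sum_i\mathrm E_\theta[s_i(\theta)s_i(\theta)^t],\qquad I_{sco}(\theta)=\sum_is_i(\theta)s_i(\theta)^t,\qquad I_{obs}(\theta)=-\partial^2\ell(\theta).$$
Unlike in [3], they are not divided by $n$.

Let $\psi(\theta)$ be a real quantity of interest, for example a coordinate of $\theta$. We define the following functions of the parameter, with value $+\infty$ when the matrix is singular:
$$\sigma=\lambda_{\min}(I_n)^{-1/2},\qquad \mathrm{se}=(\partial\psi^tI_n^{-1}\partial\psi)^{1/2},$$
$$\hat\sigma=\lambda_{\min}(I_{sco})^{-1/2},\qquad \widehat{\mathrm{se}}=(\partial\psi^tI_{sco}^{-1}\partial\psi)^{1/2},\qquad \hat\tau=(\partial\ell^tI_{sco}^{-1}\partial\ell)^{1/2}.$$
Here $\mathrm{se}^2$ is the Cramér–Rao bound for $\psi$, and $\hat\tau$ measures how far a point is from solving the likelihood equation.

Let $\Phi$ be the standard Gaussian distribution function and $q=\Phi^{-1}(1-\alpha/2)$. The score-based interval at an estimate $\theta'$ is $\psi(\theta')\pm q\,\widehat{\mathrm{se}}(\theta')$. When the true parameter is $\theta$, it contains $\psi(\theta)$ if and only if $|T(\theta')|\le q$, where
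$$T(\theta')=\frac{\psi(\theta')-\psi(\theta)}{\widehat{\mathrm{se}}(\theta')}.$$

We write $B(\theta,\rho)$ for the closed ball in $\mathbb R^d$ and $D(\theta,\rho)$ for the open ball in $\mathbb C^d$. We fix a compact set $K\subset\Theta$ and numbers $r\in(0,1]$ and $M\ge1$, and assume the following for every $\theta_0\in K$.

- **(A1)** We have $B(\theta_0,r)\subset\Theta$. For all $i,y,z$, the function $\log f_i(y,z;\cdot)$ extends holomorphically to $D(\theta_0,r)$, and
$$\mathrm E_{\theta_0}e^{rG_i}\le M,\qquad\text{where}\quad G_i=\sup_{\zeta\in D(\theta_0,r)}|\partial\log f_i(Y_i,Z_i;\zeta)|.$$
- **(A2)** The function $\psi$ extends holomorphically to $D(\theta_0,r)$, with $|\partial\psi|\le M$ on this ball and $|\partial\psi(\theta_0)|\ge1/M$.

Throughout, $n\ge16$ and
$$L=\log n,\qquad \Lambda=\log n\,\log\log n.$$
The positive constants $c$, $C$, and those implied by $O(\cdot)$ in Section 3, depend only on $d,r,M,K$. The model and $\psi$ may otherwise change freely with $n$.

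**Remark 2.1.** Assumption (A1) concerns the complete data only. If the law of $Y_i$ given $Z_i$ does not depend on $\theta$, it concerns only the law of $Z_i$. Our bounds are then uniform over all observation mechanisms.

**Remark 2.2.** Consider a curved exponential family whose natural parameter is real analytic and stays in the interior of the natural parameter space. For small $r$, $G_i$ is bounded by an affine function of the norm of the sufficient statistic, so (A1) holds.

The non-exponential pharmacokinetic model of [3], with a fixed volume $V$, is also covered. Its regression function is the dose multiplied by
$$\frac{ka_i}{V}\int_0^te^{-ka_i(t-u)-Cl_i\,u/V}\,du.$$
This is holomorphic and bounded by $1/|V|$ on $\{\operatorname{Re}V>0\}$. With $Z_i=(\log ka_i,\log Cl_i)$, the variable $G_i$ is then at most quadratic in $(Y_i,Z_i)$, which has Gaussian tails.

## 3 Validity of the standard errors based on $I_{sco}$ in latent variable models

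We cover $K$ by a bounded number of sets $K_0=K\cap B(\theta_0,r/10)$ with $\theta_0\in K$, and work on one of them. We put $D=D(\theta_0,r/5)$ and $D_{\mathbb R}=D\cap\mathbb R^d$.

### 3.1 Analytical properties of the observed likelihood

**Proposition 3.1.** *Assume (A1). There are measurable sets $\mathcal Y_i$ such that, for all $\theta\in D_{\mathbb R}$,*
$$\mathrm E_\theta s_i(\theta)=0,\qquad \mathrm E_\theta|s_i(\theta)|^2\le C,\qquad \mathrm E_\theta\big[(1+|s_i(\theta)|^2)\mathbf 1_{Y_i\notin\mathcal Y_i}\big]\le Cn^{-3}.\tag{1}$$
*For $y\in\mathcal Y_i$, the function $g_i(y;\cdot)$ extends holomorphically to $D$, and for all $\zeta\in D$ and $\theta\in D_{\mathbb R}$,*
$$\left|\frac{g_i(y;\zeta)}{g_i(y;\theta)}-1\right|\le e^{CL|\zeta-\theta|}-1,\qquad \frac{|\partial g_i(y;\zeta)|}{g_i(y;\theta)}\le CL\,e^{CL|\zeta-\theta|}.\tag{2}$$

*Proof.* We drop the index $i$ and discard the null set where $g(y;\theta_0)=\infty$. Put $h(y)=\mathrm E_{\theta_0}[e^{rG}\mid Y=y]$ and $\mathcal Y=\{h\le n^6\}$. Then $\mathrm P_{\theta_0}(Y\notin\mathcal Y)\le Mn^{-6}$.

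On $D(\theta_0,r/4)$, the modulus of $f(\cdot;\zeta)/f(\cdot;\theta_0)$ lies between $e^{-rG/4}$ and $e^{rG/4}$. This justifies differentiation under the integral. We obtain the holomorphic extension, the equality $\mathrm E_\theta s(\theta)=0$, and Fisher's identity $s(\theta)=\mathrm E_\theta[\partial\log f\mid Y]$. For an event $\mathcal E$ depending only on $Y$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathrm E_\theta[(1+|s(\theta)|^2)\mathbf 1_{\mathcal E}]\le\mathrm E_{\theta_0}[(1+G^2)e^{rG/4}\mathbf 1_{\mathcal E}]\le C\,\mathrm P_{\theta_0}(\mathcal E)^{1/2}.$$
This proves (1).

Let $y\in\mathcal Y$. Jensen's inequality gives $g(y;\theta)/g(y;\theta_0)\ge h(y)^{-1/4}$, and hence
$$\mathrm E_\theta[e^{rG/2}\mid y]\le h(y)^{1/4}\,\mathrm E_{\theta_0}[e^{3rG/4}\mid y]\le n^6.$$
For $\zeta\in D(\theta_0,r/4)$ we have $|\zeta-\theta|\le r/2$, so
$$\left|\frac{g(y;\zeta)}{g(y;\theta)}-1\right|\le\mathrm E_\theta[e^{|\zeta-\theta|G}\mid y]-1\le n^{12|\zeta-\theta|/r}-1.$$
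Cauchy's estimate on discs of radius $r/(20L)$ gives the second bound in (2). ∎

From now on, $\mathcal Y$ is the disjoint union of the $\mathcal Y_i$, and $g,\nu$ are equal to $g_i,\nu_i$ on $\mathcal Y_i$. For $\theta\in K_0$, let $H$ be the complex Hilbert space $L^2(\mathcal Y,g(\cdot;\theta)\nu)$, with inner product linear in the first argument. The map
$$\mu(\zeta)=g(\cdot;\zeta)/g(\cdot;\theta)$$
is holomorphic from $D$ to $H$. We denote its differential by $J(\zeta):\mathbb C^d\to H$. By (1), the matrix $\tilde I=J(\theta)^*J(\theta)$ satisfies
$$\|\tilde I-I_n(\theta)\|\le Cn^{-2}.\tag{3}$$

### 3.2 Local stability of the scores

We measure the minors of $J$ by the norms in the exterior powers of $H$. Define
$$F_k(\zeta,\theta)=\sum_{j_1<\dots<j_k}\|\partial_{j_1}\mu(\zeta)\wedge\dots\wedge\partial_{j_k}\mu(\zeta)\|^2,\qquad 1\le k\le d,$$
$$F_0(\zeta,\theta)=\Big\|\sum_{j=1}^d(-1)^j\,\partial_j\psi(\zeta)\bigwedge_{l\ne j}\partial_l\mu(\zeta)\Big\|^2.$$
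An empty exterior product equals $1$. These quantities are invariant under orthogonal changes of coordinates. For $k\ge1$, $F_k(\theta,\theta)$ is the $k$th elementary symmetric function of the eigenvalues of $\tilde I$. When $\tilde I$ is invertible, $F_0(\theta,\theta)=(\det\tilde I)\,\partial\psi^t\tilde I^{-1}\partial\psi$.

**Proposition 3.2.** *Assume (A1) and (A2), and let $0<\rho\le c/L$. There is a Borel set $E_0\subset K_0$ of measure at most $C\Lambda\rho$ such that every $\theta\in K_0\setminus E_0$ with $\sigma(\theta)\le c$ satisfies*
$$\sup_{\zeta\in D(\theta,\rho)}F_k(\zeta,\theta)\le C\,F_k(\theta,\theta),\qquad 0\le k\le d.\tag{4}$$

*Proof.* We identify $h_1\wedge\dots\wedge h_m$ isometrically with the function $(m!)^{-1/2}\det(h_j(y_l))$ on $\mathcal Y^m$. Each $F=F_k$ then has the form
$$F(\zeta,\theta)=\int_{\mathcal Y^m}|h(y_1,\dots,y_m;\zeta)|^2\prod_{l=1}^m\frac{\nu(dy_l)}{g(y_l;\theta)},\qquad m\le d.$$
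Here $h$ is a vector of determinants built from $\partial g(y_l;\zeta)$ and $\partial\psi(\zeta)$. It is holomorphic in $\zeta$ and does not depend on $\theta$. By (2), $|h|\le n^C\prod_lg(y_l;\theta_0)$ on $D$.

We first remove the dependence of the weight on $\theta$. By (2), the function $\varphi_y=-\log g(y;\cdot)$ is $CL$-Lipschitz on $D_{\mathbb R}$. Extend it to $\mathbb R^d$ by the formula $x\mapsto\inf_{\theta\in D_{\mathbb R}}\{\varphi_y(\theta)+CL|x-\theta|\}$. Let $\varphi_y^*$ be the plurisubharmonic function given by Lemma 6.1. Both constructions are measurable in $y$. Put
$$F^*(\zeta)=\int_{\mathcal Y^m}|h(y_1,\dots,y_m;\zeta)|^2\prod_{l=1}^me^{\varphi^*_{y_l}(\zeta)}\nu(dy_l),\qquad U=\log(1+F^*).$$

On $D$, the integrand is at most $e^{C\Lambda}\prod_lg(y_l;\theta_0)$, and $\int_{\mathcal Y} g(y;\theta_0)\nu(dy)\le n$. Hence $U$ is continuous and $0\le U\le C\Lambda$. It is plurisubharmonic, being the logarithm of an integral of exponentials of plurisubharmonic functions. Lemma 6.1 and the Lipschitz bound also give
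$$C^{-1}F^*(\zeta)\le F(\zeta,\theta)\le C\,F^*(\zeta)\qquad\text{for }\zeta\in D,\ |\zeta-\theta|\le1/L.$$

By Lemma 6.2, outside a set of measure at most $C\Lambda\rho$ we have $U\le U(\theta)+d$ on $D(\theta,\rho)$. For such $\theta$, it follows that $F(\zeta,\theta)\le C(1+F(\theta,\theta))$ on this ball. If $\sigma(\theta)\le c$, all eigenvalues of $\tilde I$ are at least $1$ by (3). Then $F(\theta,\theta)\ge M^{-2}$, which gives (4). We take the union of the $d+1$ exceptional sets. ∎

Fix a point $\theta$ as in Proposition 3.2. Choose an orthonormal basis $(e_k)$ of $\mathbb R^d$ in which
$$\tilde I=A^2,\qquad A=\operatorname{diag}(a_1,\dots,a_d),\qquad a_1\ge\dots\ge a_d.$$
By (3), $1/a_d\le2\sigma(\theta)$. The real functions $u_k=J(\theta)e_k/a_k$ are orthonormal in $H$. We write
$$\varepsilon=\varepsilon(\zeta)=|\zeta-\theta|/\rho.$$
We use the Schwarz lemma in the following form. If $h$ is holomorphic on $D(\theta,\rho')$, with values in a Hilbert space, then $\|h(\zeta)-h(\theta)\|\le2\sup\|h\|\,|\zeta-\theta|/\rho'$.

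The next proposition factorizes $J$ with errors that do not involve the ratio $a_1/a_d$.

**Proposition 3.3.** *On $D(\theta,c\rho)$ there is a holomorphic upper triangular matrix $X(\zeta)$, with unit diagonal and real at real points, such that*
$$W=JXA^{-1}\qquad\text{and}\qquad\xi=A^{-1}X^t\partial\psi$$
*satisfy*
$$\|X(\zeta)-\mathrm{Id}\|\le C\varepsilon,\qquad\|W(\zeta)e_k-u_k\|\le C\varepsilon,\qquad|\xi(\zeta)-\xi(\theta)|\le C\varepsilon\,|\xi(\theta)|.\tag{5}$$

*Proof.* Put $p_k=a_1\cdots a_k$ and $p_0=1$. For a set $\mathcal S$ of $k$ indices and unit vectors $w_1,\dots,w_k\in H$, consider the minor
$$\Delta(\mathcal S;w_1,\dots,w_k)=\det\big(\langle J(\zeta)e_j,w_l\rangle\big)_{j\in\mathcal S,\,l\le k}.$$
It is holomorphic in $\zeta$ and bounded by $F_k(\zeta,\theta)^{1/2}$, which is at most $Cp_k$ by (4). By the Schwarz lemma, it differs from its value at $\theta$ by at most $C\varepsilon p_k$. In particular,
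$$\Delta_k:=\Delta(\{1,\dots,k\};u_1,\dots,u_k)=p_k(1+O(\varepsilon)).$$
Thus $|\Delta_k|\ge p_k/2$ for $\varepsilon\le c$. We set $\Delta_0=1$.

Define the $k$th column $X_k$ as the unique vector of $e_k+\operatorname{span}(e_1,\dots,e_{k-1})$ such that $JX_k$ is orthogonal to $u_1,\dots,u_{k-1}$. By Cramer's rule, its coordinate of index $j<k$ is
$$\pm\,\Delta(\{1,\dots,k\}\setminus\{j\};u_1,\dots,u_{k-1})/\Delta_{k-1}.$$
The numerator vanishes at $\theta$, so this coordinate is $O(\varepsilon)$.

Replacing $e_k$ by $X_k$ does not change a minor with $\mathcal S=\{1,\dots,k\}$. Hence, for every unit vector $w$,
$$\langle JX_k,w\rangle=\frac{\Delta(\{1,\dots,k\};u_1,\dots,u_{k-1},w)}{\Delta_{k-1}}=a_k\big(\langle u_k,w\rangle+O(\varepsilon)\big).$$
This proves the second bound.

The sum that defines $F_0$ is an alternating multilinear function of the basis $(e_j)$. Since $\det X=1$, passing to the basis $(X_j/a_j)$ gives
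$$F_0(\zeta,\theta)=p_d^2\,\Big\|\sum_j(-1)^j\xi_j(\zeta)\bigwedge_{l\ne j}W(\zeta)e_l\Big\|^2.$$
These $d$ exterior products are within $O(\varepsilon)$ of an orthonormal family. For $\varepsilon\le c$, the ratio of $F_0(\zeta,\theta)$ to $p_d^2|\xi(\zeta)|^2$ therefore lies between two positive constants. By (4), $|\xi(\zeta)|\le C|\xi(\theta)|$ on $D(\theta,c\rho)$. The Schwarz lemma gives the last bound. ∎

### 3.3 Theoretical coverage properties

We use two known inequalities for independent centered random vectors $\chi_i$.

- **Bernstein's inequality in a Hilbert space** [12]. If $\|\chi_i\|\le b$ and $\sum\mathrm E\|\chi_i\|^2\le w^2$, then $\|\sum\chi_i\|\le2(wR+bR^2)$ with probability at least $1-2e^{-R^2}$, for every $R>0$.
- **The Berry–Esseen inequality in $\mathbb R^d$** [13]. If $\sum\chi_i$ has identity covariance, its law and the standard Gaussian law differ by at most $C(d)\sum\mathrm E|\chi_i|^3$ on every convex set.

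**Theorem 3.4.** *Assume (A1) and (A2), and let $0<\rho\le c/\Lambda$. There is a Borel set $E\subset K$ of Lebesgue measure at most $C\Lambda\rho$ with the following property. Let the true parameter $\theta\in K\setminus E$ satisfy*
$$\eta:=\sigma(\theta)/\rho\le c.$$
*Then there is a random variable $N$ with $\sup_t|\mathrm P_\theta(N\le t)-\Phi(t)|\le C\eta$ such that, with probability at least $1-C\eta$, the following statements hold together.*

1. *Every maximizer of $\ell$ over $B(\theta,\rho)$ is an interior point.*
2. *For every $\theta'\in B(\theta,\rho)$ and every $k$, the $k$th eigenvalue of $I_{sco}(\theta')$ is within a factor $2$ of the $k$th eigenvalue of $I_n(\theta)$.*
3. *For every $\theta'\in B(\theta,\rho)$ with $\hat\tau(\theta')\le1$,*
$$\left|\frac{\widehat{\mathrm{se}}(\theta')}{\mathrm{se}(\theta)}-1\right|\le C\eta\log\frac1\eta,\qquad|T(\theta')-N|\le C\Big(\hat\tau(\theta')+\eta\log\frac1\eta\Big).$$

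*In particular, a maximizer $\hat\theta$ of $\ell$ over $B(\theta,\rho)$ satisfies*
$$\sup_t\big|\mathrm P_\theta(T(\hat\theta)\le t)-\Phi(t)\big|\le C\eta\log\frac1\eta.$$

*Proof.* Let $E$ be the union of the sets $E_0$ over the cover of $K$. We prove the statements on $B=B(\theta,c_1\rho)$ for a small constant $c_1$. Replacing $\rho$ by $\rho/c_1$ then gives the theorem. The implied constants below do not depend on $c_1$. We choose $c_1$ first and the upper bound on $\eta$ afterwards.

Put $R=\sqrt{\log(1/\eta)}\ge1$. By (1), $\sigma(\theta)\ge cn^{-1/2}$, so $n^{-2}=O(\eta)$. Since $\rho\le1/L$, we also have $\sigma(\theta)L\le\eta$.

*Step 1: curved coordinates.* We join $\theta$ to a point $\theta'\in B$ by following the vector fields $X_d,X_{d-1},\dots,X_1$, in this order. We follow $X_k$ for the signed time $t_k$ that makes the $k$th coordinate equal to $\theta'_k$. This is possible because $X_k$ moves that coordinate at unit speed. It does not change the coordinates of higher index, so the path ends at $\theta'$.

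Since $|X_k|\le2$, the distance to $\theta'$ is at most tripled during each leg. The path thus stays within $(1+3^d)|\theta'-\theta|$ of $\theta$, inside the domain of Proposition 3.3 if $c_1$ is small.

Define $v=v(\theta')=(a_kt_k)_{k\le d}$. The path associated with an intermediate point $\theta''$ is the initial part of this path. Hence $w=v(\theta'')$ runs along a broken line from $0$ to $v$, of length at most $\sqrt d\,|v|$, with $|w|\le|v|$. Along it,
$$d\theta''=XA^{-1}dw,\qquad d\mu=W\,dw,\qquad d\psi=\xi^tdw.$$
We integrate and use (5). With $\varepsilon=\varepsilon(\theta')\le c_1$, this gives
$$\mu(\theta')-1=\sum_kv_ku_k+O(\varepsilon|v|)\quad\text{in }H,\tag{6}$$
$$\psi(\theta')-\psi(\theta)=\xi(\theta)^tv+O(\varepsilon|v|\,|\xi(\theta)|).\tag{7}$$
Moreover $|\theta'-\theta|\le2\sum_k|t_k|\le C\sigma(\theta)|v|$, that is,
$$\varepsilon\le C\eta|v|.\tag{8}$$

*Step 2: normalized scores.* Let $D'=D(\theta,c\rho)$, with $c$ small enough that Proposition 3.3 applies and that (2) gives $|\mu(\zeta)-1|\le1/2$ pointwise. For $\zeta\in D'$, put
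$$Q(y;\zeta)=A^{-1}X(\zeta)^t\,\frac{\partial g(y;\zeta)}{g(y;\zeta)}\quad\text{if }y\in\mathcal Y,$$
and $Q=0$ otherwise. The $k$th component of $Q(\cdot;\zeta)$ is $W(\zeta)e_k/\mu(\zeta)$. By (2), (5) and the Schwarz lemma,
$$|Q(y;\zeta)|\le C\eta,\qquad\|Q_k(\cdot;\zeta)\|_H\le C,\qquad\|Q_k(\cdot;\zeta)-u_k\|_H\le C\varepsilon.\tag{9}$$
For real $\theta'$, define
$$S(\theta')=\sum_iQ(Y_i;\theta'),\qquad V(\theta')=\sum_iQ(Y_i;\theta')Q(Y_i;\theta')^t,\qquad S_0=S(\theta).$$
We have $\mathrm E_\theta V(\theta)=\mathrm{Id}$ and
$$\mathrm E_\theta S_k(\theta')=\int_{\mathcal Y} Q_k(y;\theta')g(y;\theta')\,\nu(dy)-\langle\mu(\theta')-1,Q_k(\cdot;\theta')\rangle.$$
The integral is $O(n^{-2})$ by (1) applied at $\theta'$. From (6) and (9) we obtain
$$\mathrm E_\theta S(\theta')=-v+O(\varepsilon|v|+\eta).\tag{10}$$

*Step 3: fluctuations.* Let $\mathcal B$ be the Hilbert space of holomorphic maps $D'\to\mathbb C^d$ that are square integrable for the normalized volume measure. The mean value inequality and the Schwarz lemma give, on the ball of half the radius,
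$$|h(\zeta)|\le C\|h\|_{\mathcal B},\qquad|h(\zeta)-h(\theta)|\le C\varepsilon\|h\|_{\mathcal B}.\tag{11}$$
The functions $h_i=Q(Y_i;\cdot)$ are independent random elements of $\mathcal B$. By (9) and Fubini's theorem,
$$\|h_i\|_{\mathcal B}\le C\eta,\qquad\sum_i\mathrm E_\theta\|h_i\|_{\mathcal B}^2\le C,\qquad\sum_i\mathrm E_\theta\|h_i\|_{\mathcal B}^4\le C\eta^2.$$
We apply Bernstein's inequality to the centered versions of $h_i$, of $\|h_i\|_{\mathcal B}^2$ and of $h_i(\theta)h_i(\theta)^t$. Together with (1), this gives an event of probability at least $1-C\eta$ on which $Y_i\in\mathcal Y_i$ for all $i$ and
$$\Big\|\sum_i(h_i-\mathrm E_\theta h_i)\Big\|_{\mathcal B}\le CR,\qquad\sum_i\|h_i\|_{\mathcal B}^2\le C,\qquad\|V(\theta)-\mathrm{Id}\|\le C\eta R.$$
We work on this event. By (10) and (11), $|S_0|\le CR$ and
$$S(\theta')=S_0-v+O\big(\varepsilon(|v|+R)+\eta\big),\qquad V(\theta')=\mathrm{Id}+O(\varepsilon+\eta R).\tag{12}$$
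These estimates hold at all points of $B$ and of the paths of Step 1. At the same points, we have the exact identities
$$S=A^{-1}X^t\partial\ell,\qquad I_{sco}=(X^{-1})^tAVAX^{-1},\qquad\hat\tau^2=S^tV^{-1}S,\qquad\widehat{\mathrm{se}}^{\,2}=\xi^tV^{-1}\xi.\tag{13}$$

*Step 4: conclusion.* Along the path, $d\ell=S^tdw$. Integrating (12) gives
$$\ell(\theta')-\ell(\theta)=S_0^tv-\tfrac12|v|^2+O\big(\varepsilon|v|(|v|+R)+\eta|v|\big).\tag{14}$$
For small $c_1$, this is at most $CR|v|-|v|^2/4$. On the boundary of $B$, (8) gives $|v|\ge c_1/(C\eta)$. Hence (14) is negative there when $\eta$ is small, which proves statement 1.

By (5), (12), (13) and the min-max principle, the $k$th largest eigenvalue of $I_{sco}(\theta')$ is $a_k^2(1+O(\varepsilon+\eta R))$. With (3), this proves statement 2.

Suppose now that $\hat\tau(\theta')\le1$. By (13), $|S(\theta')|\le2\hat\tau(\theta')$. For small $c_1$, (12) then gives $|v|\le CR$. By (8), $\varepsilon\le C\eta R$, and a second use of (12) gives
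$$v=S_0+O(\hat\tau(\theta')+\eta R^2).$$
From (5), (12) and (13) we get $\widehat{\mathrm{se}}(\theta')=|\xi(\theta)|(1+O(\eta R))$. From (3) we get $\mathrm{se}(\theta)=|\xi(\theta)|(1+O(n^{-2}))$. Together with (7), this proves statement 3 with
$$N=\xi(\theta)^tS_0/|\xi(\theta)|.$$

Finally, by (1), $S_0$ has mean $O(n^{-2})$ and covariance $\mathrm{Id}+O(n^{-2})$. By (9), the third absolute moments of its terms add up to $O(\eta)$. The Berry–Esseen inequality gives the bound on the law of $N$. The last assertion follows because $\hat\tau=0$ at an interior maximizer. ∎

Theorem 3.4 involves the unknown value $\sigma(\theta)$. We now replace it by its estimate, so that no assumption on the FIM remains.

**Theorem 3.5.** *Let $b_n>0$ and $\tau_n\ge0$ satisfy $b_n\Lambda\to0$ and $\tau_n\to0$. There is a sequence $\delta_n\to0$, depending only on these sequences and on $d,r,M,K$, such that the following holds under (A1) and (A2). There is a set $E\subset K$ of measure at most $\delta_n$ such that, for every $\theta\in K\setminus E$ and every estimator $\tilde\theta$, the event*
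$$\mathcal A=\{\hat\sigma(\tilde\theta)\le b_n,\quad\hat\tau(\tilde\theta)\le\tau_n,\quad|\tilde\theta-\theta|\le b_n\}$$
*satisfies*
$$\alpha-\mathrm P_\theta(\mathcal A^c)-\delta_n\ \le\ \mathrm P_\theta\big(\mathcal A\cap\{|T(\tilde\theta)|>q\}\big)\ \le\ \alpha+\delta_n.$$
*If $\tilde\theta$ takes its values in $K$, the last condition in $\mathcal A$ may be replaced by*
$$\ell(\theta')<\ell(\tilde\theta)-(d+1)\log n\quad\text{for all }\theta'\in K\text{ with }|\theta'-\tilde\theta|>b_n.\tag{15}$$
*The event $\mathcal A$ then depends only on the data.*

*Proof.* Put $b=\max(b_n,n^{-1/2})$ and $\rho=\sqrt{b/\Lambda}$. Then $\Lambda\rho=b/\rho=\sqrt{b\Lambda}\to0$. We also consider an augmented sample, obtained by adding $n$ independent observations with law $\mathcal N(\theta/(3b\sqrt n),\mathrm{Id})$. It satisfies (A1), with a larger $M$, and its FIM is $I_n+(3b)^{-2}\mathrm{Id}$. Let $E$ be the union of the exceptional sets of Theorem 3.4 for the two samples. All limits below are uniform in the model, the estimator and $\theta\in K\setminus E$.

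Suppose that $\sigma(\theta)\le3b$. By statement 3, outside an event of vanishing probability, $\mathcal A$ implies $|T(\tilde\theta)-N|=o(1)$. Both inequalities follow from the bound on the law of $N$.

Suppose that $\sigma(\theta)>3b$. The smallest eigenvalue of the augmented FIM lies between $1/(9b^2)$ and $2/(9b^2)$, so Theorem 3.4 applies to the augmented sample. Adding observations can only increase $I_{sco}$. By statement 2, with probability tending to one, the original sample satisfies
$$\lambda_{\min}(I_{sco}(\theta'))\le\frac4{9b^2}<\frac1{b_n^2}\qquad\text{for all }\theta'\in B(\theta,\rho).$$
Hence $\mathrm P_\theta(\mathcal A)\to0$, and both inequalities hold again.

For the last claim, we use a standard covering argument. Cover $K$ by $Cn^d$ balls of radius $r/n$, centered at points $\theta_j\in K$. On such a ball, $f_i(\cdot;\theta')\le f_i(\cdot;\theta_j)e^{rG_i/n}$, and the right side has integral at most $M^{1/n}$. Therefore
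$$\mathrm E_\theta\sup_{\theta'\in K}e^{\ell(\theta')-\ell(\theta)}\le CMn^d.$$
If (15) holds and $|\tilde\theta-\theta|>b_n$, this supremum exceeds $n^{d+1}$. By Markov's inequality, this has probability $O(1/n)$. The two cases above then apply without change. ∎

**Remark 3.6.** The algorithm of [3] returns approximations $\tilde s_i$ of the scores $s_i(\tilde\theta)$. Suppose that $\hat\sigma(\tilde\theta)^2\sum_i|\tilde s_i-s_i(\tilde\theta)|^2\le t^2<1$. The triangle inequality gives
$$(1-t)^2I_{sco}(\tilde\theta)\preceq\sum_i\tilde s_i\tilde s_i^t\preceq(1+t)^2I_{sco}(\tilde\theta).$$
The computed standard error may therefore replace $\widehat{\mathrm{se}}(\tilde\theta)$ whenever $t\to0$.

## 4 Study of two examples

In both examples the law of the latent variable is a fixed curved exponential family, and only the observation mechanism depends on $n$. By Remarks 2.1 and 2.2, (A1) holds on any compact set with constants independent of $n$.

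### 4.1 Comparison with the observed Fisher information matrix

Let $d=2$ and
$$Z_i\sim\mathcal N\big((\theta_1,\theta_2-\theta_1^2),\mathrm{Id}\big),\qquad Y_i=\big(\kappa Z_{i1}+\sqrt{1-\kappa^2}\,\epsilon_i,\ Z_{i2}\big),$$
where the $\epsilon_i$ are independent standard Gaussian errors. Put $\gamma=\kappa\sqrt n$ and assume that $\Lambda\ll\gamma\ll n^{1/4}$. Then $\sigma$ is of order $1/\gamma$, which lies in the range of Theorem 3.4 and outside the classical one.

Let $m(\theta)=(\gamma\theta_1,\sqrt n(\theta_2-\theta_1^2))$. This map is a bijection of $\mathbb R^2$, and $\ell(\theta')=-\frac12|\sqrt n\,\bar Y-m(\theta')|^2$ up to a constant. We represent the output of a stochastic optimization algorithm by the point $\tilde\theta$ such that
$$m(\tilde\theta)=\sqrt n\,\bar Y+\tau N',$$
where $N'$ is an independent standard Gaussian vector and $0\le\tau\to0$. Thus $\max\ell-\ell(\tilde\theta)\to0$ in probability, and $\tau=0$ gives the maximum likelihood estimator.

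**Proposition 4.1.** *Fix the true parameter $\theta$.*

1. *For $\psi=\theta_1$, and for $\psi=\theta_2$ when $\theta_1\ne0$, $T(\tilde\theta)$ converges in law to $\mathcal N(0,1)$. For $\psi=\theta_2$ and $\theta_1=0$, it converges in law to half the absolute value of a standard Gaussian variable.*
2. *The Wald statistic $(\tilde\theta-\theta)^tI_{sco}(\tilde\theta)(\tilde\theta-\theta)$ tends to infinity in probability.*
3. *Assume that $\tau\sqrt n/\gamma^2\to\infty$. The variance estimate for $\theta_1$ given by $I_{obs}(\tilde\theta)$ is negative with probability tending to $1/2$. The probability that it is positive and that the resulting interval contains $\theta_1$ tends to $0$.*

*Proof.* The vector $U=m(\tilde\theta)-m(\theta)$ has law $\mathcal N(0,(1+\tau^2)\mathrm{Id})$. The error $h=\tilde\theta-\theta$ is given by
$$h_1=U_1/\gamma,\qquad h_2=U_2/\sqrt n+2\theta_1h_1+h_1^2.$$
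Let $P$ be the Jacobian matrix of $m$ at $\tilde\theta$. Its rows are $\gamma e_1^t$ and $\sqrt n\,w^t$, where $e_1=(1,0)^t$ and $w=(-2\tilde\theta_1,1)^t$. By the law of large numbers,
$$I_{sco}(\tilde\theta)=P^t(\mathrm{Id}+o_P(1))P.$$
The diagonal entries of $(P^tP)^{-1}$ are $\gamma^{-2}$ and $4\tilde\theta_1^2\gamma^{-2}+n^{-1}$. Since $\gamma^2\ll\sqrt n$, statement 1 follows.

The second coordinate of $Ph$ is $U_2-\sqrt n\,U_1^2/\gamma^2$. It diverges in probability, which proves statement 2.

Direct differentiation gives
$$I_{obs}(\tilde\theta)=(\gamma^2-2\tau\sqrt n\,N_2')\,e_1e_1^t+n\,ww^t.$$
The first diagonal entry of its inverse is $(\gamma^2-2\tau\sqrt n\,N_2')^{-1}$. It is negative with probability tending to $1/2$, and its absolute value is $o_P(\gamma^{-2})$. As $h_1=U_1/\gamma$, statement 3 follows. ∎

Statement 1 shows that the exceptional set in Theorem 3.4 is necessary. Statement 2 shows that the theorem cannot be deduced from joint asymptotic normality of the studentized estimator, which fails at every $\theta$. Statement 3 separates the two estimates of the FIM, for example when $\gamma=n^{1/8}$ and $\tau=n^{-1/8}$. The reason is that $I_{sco}$ transforms as a quadratic form under reparametrization at every point, whereas $I_{obs}$ does so only at exact stationary points. For $\tau=0$, the two estimates give equivalent intervals in this example.

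### 4.2 Necessity of the logarithmic threshold

Let $d=1$ and $\psi(\theta)=\theta$. Let $Z_i$ be exponential with mean $e^\theta$. Given $Z_i=z$, let $Y_i$ have density $(1+\cos(y-\omega\log z))/(2\pi)$ on $[0,2\pi)$. This is a latent variable version of Fisher's circle model, discussed in [14].

**Proposition 4.2.** *Let $a=2q/\pi$. One can choose $\omega=\omega_n$ so that, for every $\theta$,*
$$\sigma(\theta)\sim\frac{\pi}{a\log n}$$
*and*
$$\liminf_n\ \mathrm P_\theta\big(|T(\theta')|>q\text{ for every local maximizer }\theta'\text{ of }\ell\big)\ge\Phi(-a).$$

For $\alpha=0.05$, we have $\Phi(-a)>0.10$. The limiting coverage is thus below $90\%$ at every parameter value, even if the local maximizer is chosen with knowledge of $\theta$.

*Proof.* We have $\mathrm E_\theta Z_i^{\mathrm i\omega}=e^{\mathrm i\omega\theta}\Gamma(1+\mathrm i\omega)$. Write $\Gamma(1+\mathrm i\omega)=\kappa e^{\mathrm i\phi}$, where $\kappa^2=\pi\omega/\sinh(\pi\omega)$. Then
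$$g(y;\theta)=\frac{1+\kappa\cos(y-\omega\theta-\phi)}{2\pi}.$$
Choose $\omega$ so that $n\kappa^2=2a^2$. This gives $\omega\sim(\log n)/\pi$ and $I_n\sim a^2\omega^2$.

Put $U_i=Y_i-\omega\theta-\phi$ and $t=\omega(\theta'-\theta)$. By the central limit theorem,
$$(C_n,S_n):=\kappa\sum_i(\cos U_i,\sin U_i)$$
converges in law to $a(a+N_1,N_2)$, with $N_1,N_2$ independent standard Gaussian variables. Moreover $\kappa^2\sum_ie^{2\mathrm iU_i}=o_P(1)$ and $n\kappa^3\to0$. Expanding in $\kappa$, we obtain, uniformly in $t$,
$$\partial_t\ell=S_n\cos t-C_n\sin t+o_P(1),\qquad\partial_t^2\ell=-S_n\sin t-C_n\cos t+o_P(1),$$
and $I_{sco}(\theta')=\omega^2(a^2+o_P(1))$.

At every local maximizer, $t$ is therefore within $o_P(1)$ of the argument of $C_n+\mathrm iS_n$ modulo $2\pi$, and $T=(a+o_P(1))t$. This argument, taken in $(-\pi,\pi]$, has a continuous limit law. Under that law its absolute value exceeds $\pi/2$ with probability $\mathrm P(a+N_1<0)=\Phi(-a)$. Since $a\pi/2=q$, the result follows. ∎

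## 5 Conclusion and discussion

We have studied the confidence intervals built from the score-based estimate of the FIM in analytic latent variable models. For most parameter values, they have the nominal coverage and the Cramér–Rao length once all standard errors are small compared with $1/(\log n\log\log n)$, whatever the conditioning. The likelihood equation only needs to be solved up to $\hat\tau\to0$, a criterion that involves first derivatives only. This accuracy is not sufficient for the observed FIM.

Some limits remain. The exceptional set depends on $n$, on the model and on $\psi$, and we bound its measure without locating it. The constants are not explicit. The model is assumed to be correctly specified, and a gap of $\log\log n$ separates Theorem 3.4 from Proposition 4.2. A natural next step is to treat dependent observations, for which the individual scores would be replaced by martingale increments.

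## 6 Appendix

The first lemma turns a Lipschitz weight into a plurisubharmonic one. It is the only source of the factor $\log\log n$.

**Lemma 6.1.** *Let $L\ge e$ and let $\varphi:\mathbb R^d\to\mathbb R$ be $C_0L$-Lipschitz. There is a smooth plurisubharmonic function $\varphi^*$ on $\mathbb C^d$ such that*
$$|\varphi^*(x+\mathrm iu)-\varphi(x)|\le\begin{cases}C&\text{if }|u|\le1/L,\\ CL\log L&\text{if }|u|\le1,\end{cases}$$
*where $C$ depends only on $d$ and $C_0$.*

*Proof.* Fix a smooth compactly supported probability density $\chi$. For $t>0$, put
$$P(x,t)=\int\varphi(x-tw)\chi(w)\,dw.$$
Then $|P(x,t)-\varphi(x)|\le CLt$. The first derivatives of $P$ are convolutions of $\nabla\varphi$ with smooth kernels at scale $t$. They are thus bounded by $CL$, and the second derivatives are bounded by $CL/t$.

Take $t=t(u)=(|u|^2+L^{-2})^{1/2}$. We have $|\nabla t|\le1$ and $\nabla^2t=(\mathrm{Id}-\nabla t\,(\nabla t)^t)/t$. Hence the real Hessian of $P(x,t(u))$ has norm at most $CL/t$. Since $Lt\ge1$,
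$$\nabla_u^2\big(t\log(Lt)\big)=\frac{\nabla t\,(\nabla t)^t}{t}+\big(1+\log(Lt)\big)\nabla^2t\ \succeq\ \frac{\mathrm{Id}}t.$$
The complex Hessian of a function of $u$ alone is one quarter of its real Hessian. Therefore
$$\varphi^*(x+\mathrm iu)=P(x,t)+C'Lt\log(Lt)$$
is plurisubharmonic for a large enough constant $C'$. The two bounds follow from $Lt\le\sqrt2$ when $|u|\le1/L$, and from $t\le2$ when $|u|\le1$. ∎

The second lemma is a weak type inequality of the kind proved for polynomials in [11]. It uses Kolmogorov's theorem [15]: the Hilbert transform of $h\in L^1(\mathbb R)$ exceeds $t$ in absolute value on a set of measure at most $C\|h\|_1/t$.

**Lemma 6.2.** *Let $\theta_0\in\mathbb R^d$. Let $U$ be continuous and plurisubharmonic on $D(\theta_0,2r_0)$, with $0\le U\le\beta$. For $0<\rho\le r_0/(8\sqrt d)$, the set*
$$\Big\{\theta\in B(\theta_0,r_0):\ \sup_{D(\theta,\rho)}U>U(\theta)+d\Big\}$$
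*has measure at most $C\beta\rho$, where $C$ depends only on $d$ and $r_0$.*

*Proof.* We begin with one variable. Let $v$ be continuous and subharmonic on $\{|\zeta|<4\}$, with $0\le v\le\beta$, and let $\rho\le1$. We claim that
$$\operatorname{Leb}\Big\{x\in[-1,1]:\ \max_{|w|\le\rho}v(x+w)>v(x)+1\Big\}\le C\beta\rho.\tag{16}$$

Let $m$ be the restriction of the measure $\Delta v/(2\pi)$ to $\{|a|<3\}$. Integration against a smooth cutoff function shows that its mass is at most $C\beta$. On $\{|\zeta|<3\}$, the Riesz decomposition [16] reads
$$v(\zeta)=h(\zeta)+\int\log|\zeta-a|\,m(da),$$
with $h$ harmonic. The $L^1$ norm of $h$ on this disc is at most $C\beta$, so $|\nabla h|\le C\beta$ on $\{|\zeta|\le2\}$.

Put $a^*=a+\mathrm i\rho$ if $\operatorname{Im}a\ge0$, and $a^*=a-\mathrm i\rho$ otherwise. For real $x$, we have $|x-a^*|\ge\max(\rho,|x-a|)$. Define $k(t)=1+\log(1+1/t)$ for $t\le1$, and $k(t)=3/(2t^2)$ for $t>1$. Then, for $|w|\le\rho$,
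$$\log\Big|1+\frac w{x-a}\Big|\le\operatorname{Re}\frac w{x-a^*}+k\Big(\frac{|x-a|}\rho\Big).$$
For $|x-a|\le\rho$ this is immediate. For $|x-a|>\rho$, it follows from $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$ and $|(x-a)^{-1}-(x-a^*)^{-1}|\le\rho/|x-a|^2$. Consequently,
$$\max_{|w|\le\rho}v(x+w)-v(x)\le C\beta\rho+\rho\,\Big|\int\frac{m(da)}{x-a^*}\Big|+\int k\Big(\frac{|x-a|}\rho\Big)m(da).$$

We may assume that the first term is at most $1/3$, since otherwise (16) is trivial. The function $k$ is decreasing and integrable, so the third term has integral at most $C\beta\rho$ over $\mathbb R$. It exceeds $1/3$ on a set of measure at most $C\beta\rho$.

For the second term, split $m$ according to the sign of $\operatorname{Im}a^*$. For each part, the imaginary part of the integral is, up to sign, a mixture of Poisson kernels with $L^1$ norm at most $C\beta$. The real part is, up to sign, its Hilbert transform. By Kolmogorov's theorem and Markov's inequality, the second term also exceeds $1/3$ on a set of measure at most $C\beta\rho$. This proves (16).

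In dimension $d$, put $U_0=U$ and
$$U_j(\zeta)=\max_{w\in\mathbb C,\ |w|\le\rho}U_{j-1}(\zeta+we_j),\qquad1\le j\le d.$$
These functions are continuous and plurisubharmonic on $D(\theta_0,7r_0/4)$, with values in $[0,\beta]$. At a point $\theta$ of the set in the statement, $U_d(\theta)>U_0(\theta)+d$. Hence $U_j(\theta)>U_{j-1}(\theta)+1$ for some $j$.

Each chord of $B(\theta_0,r_0)$ parallel to $e_j$ is covered by a bounded number of intervals of radius $r_0/8$ centered on it. On each interval we apply (16), after rescaling, to the restriction of $U_{j-1}$ to the corresponding complex line. Fubini's theorem and summation over $j$ complete the proof. ∎
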